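# Admissible range spaces for the generalized Slater condition in $L_p$

Claude

*Autonomous unpublished manuscript*

We determine how far the finite dimensionality of the range can be relaxed in the quasi relative interior constraint qualification for the convex program

$$\text{(PI)}\qquad \inf\{f(x): g(x)\in -S,\ Ax=b,\ x\in C\},$$

where $A$ is surjective and $C$ is a closed convex subset of $L_p$, $1<p<\infty$, with dense affine hull. We attach to $C$ a set of exponents $\sigma(C)$. The qualification yields Lagrange multipliers whenever the range of $A$ has no quotient $\ell_s$ with $s\in\sigma(C)$. For each $s\in\sigma(C)$ it fails to do so in a best approximation problem with range $\ell_s$. We then find all the sets $\sigma(C)$ that occur. For $p\le2$ they are the subsets of $\{p,2\}$. For $p>2$ they are the empty set and the analytic subsets of $[2,p]$ that have a largest element. Each is realized by a closed generating cone. Thus there is a cone in $L_4$ for which the qualification is valid for all surjections onto $\ell_s$, $2\le s\le4$, exactly when $s$ is irrational. We also show that local compactness of a polar cone, which has been proposed as a substitute for finite dimensionality, is not sufficient.

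*Key words:* Constraint qualifications, quasi relative interior, Lagrange multipliers, infinite programs, subspaces of $L_p$, analytic sets.

## 1. Introduction

In this paper we ask which infinite systems of linear equations can be handled by a Slater condition that uses only the quasi relative interior (qri). For closed convex sets in $L_p$, $1<p<\infty$, and surjective constraint operators, we show that the answer is governed by a set of real numbers. We also determine which sets of numbers arise.

It is proved in [5] that a feasible point in $\operatorname{qri}C$ guarantees multipliers for finitely many linear constraints. Jeyakumar and Wolkowicz [13] propose two ways of going further. The first assumes that a polar cone at the optimal point is locally compact. The second uses the Attouch–Brezis condition [3], which is much stronger than the qri condition. Conditions based on the qri that apply to arbitrary ranges are given in [8], but they contain a further hypothesis involving the objective and the optimal value.

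The first proposal needs a correction: Example 3.1 below shows that [13, Theorem 4.1] is false as stated. The compactness hypothesis which does work is that one of the two constraint sets is compactly epi-Lipschitzian, or sequentially normally compact; see [6, 17]. By [6], a closed convex set is compactly epi-Lipschitzian exactly when it has nonempty relative interior and a closed affine hull of finite codimension. So, for linear equations over a densely spanning set without interior, we are back to finitely many equations. Joint conditions on the two sets are also known [18], but they depend on how the sets are placed relative to each other.

We first find the exact condition, in separable spaces, under which the qri qualification works however the two sets are placed. It says that certain sequences of approximate normals to the two sets are never equivalent. The model is the theory of totally incomparable spaces [19] and its dual form [10], which corresponds to the case of two linear subspaces.

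Our main results concern sets $C$ in $L_p$. Here the condition reduces to the disjointness of two sets of exponents, which we call spectra. The compactly epi-Lipschitzian sets are those with empty spectrum. Pointwise bounds have spectrum $\{p\}$, so that for $p\ne2$ they tolerate every surjection onto a Hilbert space. For $p>2$, a nonempty spectrum is an analytic subset of $[2,p]$ with a largest element, and there is no other restriction. In particular, the set of exponents $s$ for which $\ell_s$ may serve as the range need not be Borel.

The restrictions on spectra rest on theorems of Kadec and Pełczyński [15], Aldous [2], and Guerre and Levy [11]. To show that there are no others, we construct subspaces of $L_q$ that contain $\ell_r$ for a prescribed analytic set of exponents $r$. Coding an analytic set on a tree is a familiar device in Banach space theory, see [7]. The difficulty here is to stay inside $L_q$. To our knowledge, both the classification and this converse to the Guerre–Levy theorem are new.

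Section 2 contains the definitions and the results that we quote. The constraint qualifications, the counterexample and the general criterion are in Section 3. Section 4 describes the admissible ranges in terms of the spectrum, and Section 5 determines all spectra. Section 6 summarizes the results and their limits.

## 2. Preliminaries and escaping sequences

Consider the convex program

$$\text{(P)}\qquad \inf\{f(z): g(z)\in -S,\ Tz-a\in C,\ Az-b\in D\}.$$

Here $X,Y,Z$ are real *separable* Banach spaces, $C\subset X$ and $D\subset Y$ are nonempty closed convex sets, and $T:Z\to X$ and $A:Z\to Y$ are bounded linear *surjections*. The function $f$ is continuous and convex, $S$ is a convex cone in a Banach space, and $g$ is continuous and $S$-convex. We call $(Z,T,a,A,b)$ a *position* of the pair $(C,D)$, and we put

$$C_Z=\{z:Tz-a\in C\},\qquad D_Z=\{z:Az-b\in D\}.$$

The program (PI) is the case $Z=X$, $T=I$, $a=0$, $D=\{0\}$. There, surjectivity amounts to the usual closed range assumption.

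For a convex set $K$ we write $h_K(\varphi)=\sup_K\varphi$, $K^-=\{\varphi:h_K(\varphi)\le0\}$, $K^+=-K^-$ and $N_K(x)=(K-x)^-$. A point $x\in K$ lies in $\operatorname{qri}K$ if $\overline{\operatorname{cone}}(K-x)$ is a subspace, or equivalently if $N_K(x)$ is a subspace.

The exponent conjugate to $s$ is $s'$. Throughout, $1<p<\infty$, $q=p'$ and $L_p=L_p[0,1]$. The closed span of a sequence is $[\varphi_n]$. An *$\ell_r$-sequence* is a sequence equivalent to the unit vector basis of $\ell_r$. Embeddings and quotients are understood up to isomorphism, and

$$\Lambda(E)=\{r\in[1,\infty):\ell_r\text{ embeds in }E\}.$$

We use the small perturbation and Bessaga–Pełczyński selection principles [1, Chapter 1] freely, together with the following results.

**(F1)** A nonempty closed convex subset of a separable Banach space has nonempty qri [5].

**(F2)** A subset $K$ of a Banach space is *ideally convex* if it contains the sum of every convex series formed from a bounded sequence in $K$. Such a set satisfies $\operatorname{int}K=\operatorname{int}\overline K$ [12, Section 17].

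**(F3)** If $X$ is separable, every $w^*$-null sequence in $X^*$ that is bounded away from zero has a $w^*$-basic subsequence $(\varphi_n)$ [14]. This means that $(\varphi_n)$ is basic and that $x\mapsto\sum\varphi_n(x)e_n$ is a bounded operator from $X$ onto $[e_n]$, where the $e_n\in[\varphi_n]^*$ are the coefficient functionals. Further subsequences are again $w^*$-basic.

**(F4)** The Haar system is an unconditional basis of $L_q$. We have $\Lambda(L_q)=[q,2]$ if $q\le2$, and $\Lambda(L_q)=\{2,q\}$ if $q\ge2$. If $q\le\rho\le2$, then $L_\rho$ embeds in $L_q$ and in $L_1$ [1, Chapter 6].

**(F5)** If $E$ is an infinite dimensional closed subspace of $L_q$, then $\Lambda(E)\ne\emptyset$ [2, 15]. If $q\le2$, then $\Lambda(E)$ contains the supremum of the Rademacher types of $E$, which is therefore its least element [11].

**Definition 2.1.** A sequence $(\varphi_n)$ in $X^*$ is an *escaping sequence* of a nonempty convex set $K\subset X$ if

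$$\inf_n\|\varphi_n\|>0,\qquad \varphi_n\xrightarrow{w^*}0,\qquad h_K(\varphi_n)\to0.$$

The sets $C$ and $D$ are *comparable* if they have escaping sequences which are equivalent basic sequences.

Translating a set does not change its escaping sequences.

**Lemma 2.1.** *If $\zeta\in Z^*$ is bounded above on $C_Z$, then $\zeta=T^*\varphi$ for a unique $\varphi\in X^*$, and $h_{C_Z}(\zeta)=h_C(\varphi)+\varphi(a)$. Hence $N_{C_Z}(z)=T^*N_C(Tz-a)$ for $z\in C_Z$. Moreover, $(T^*\varphi_n)$ is an escaping sequence of $C_Z$ if and only if $(\varphi_n)$ is one of $C$.*

**Proof.** Since $C_Z+\ker T=C_Z$, the functional $\zeta$ vanishes on $\ker T$. Since $T$ is onto, $T^*$ is an isomorphism onto $(\ker T)^\perp$ and $T(C_Z)=C+a$. The assertions follow. □

**Lemma 2.2.** (a) *Let $K\subset X$ be convex, with $0\in K$, and let $M=\overline{\operatorname{cone}}K$ be a subspace. If $K$ has no escaping sequence, then $M$ has finite codimension and $\overline K$ is a neighbourhood of $0$ in $M$.*

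(b) *The set $C$ has no escaping sequence if and only if it has nonempty relative interior and a closed affine hull of finite codimension.*

**Proof.** (a) If $M$ had infinite codimension, we could choose unit vectors $\varphi_n\in M^\perp$ vanishing at the first $n$ terms of a dense sequence in $X$. They would form an escaping sequence. So $M$ has finite codimension, and there is a bounded projection $P$ onto $M$.

Suppose that $m_n\in M\setminus\overline K$ and $m_n\to0$. Separation gives unit vectors $\chi_n\in M^*$ with $0\le h_K(\chi_n)<\chi_n(m_n)\to0$. Then $\limsup\chi_n(m)\le0$ for $m\in\operatorname{cone}K$, and by density for all $m\in M$. As $M=-M$, the sequence $(\chi_n)$ is $w^*$-null. Thus $(\chi_n\circ P)$ is an escaping sequence, a contradiction.

(b) For necessity, translate a point of $\operatorname{qri}C$ to $0$ and apply (a). Conversely, let $C$ contain a ball about $0$ in a closed subspace $M$ of finite codimension. An escaping sequence would tend to zero in norm on $M$. Being $w^*$-null, it would also do so on a finite dimensional complement of $M$, which is impossible. □

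Only nonnegative combinations of approximate normals need be approximate normals. The next lemma uses unconditionality to remove the signs.

**Lemma 2.3.** *Let $0\in C$, and let $(\varphi_n)$ be an escaping sequence of $C$ which is an unconditional basic sequence and satisfies $\sum h_C(\varphi_n)<\infty$. If $r\in\Lambda([\varphi_n])$ and $r>1$, then $C$ has an escaping $\ell_r$-sequence.*

**Proof.** By the selection principle, some block sequence $\sum_{n\in I_j}a_n\varphi_n$ is an $\ell_r$-sequence. By unconditionality, so is $u_j=\sum_{n\in I_j}|a_n|\varphi_n$. In particular, $(u_j)$ is weakly null and bounded away from zero. The $a_n$ are bounded, because $\inf\|\varphi_n\|>0$. Hence

$$0\le h_C(u_j)\le\sup_n|a_n|\sum_{n\in I_j}h_C(\varphi_n)\to0.\qquad\square$$

## 3. The constraint qualifications

We use three conditions, labelled as in [13]. Each requires a feasible point $\hat z$ with $g(\hat z)\in-\operatorname{int}S$, and in addition:

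(CQ1) $\quad T\hat z-a\in\operatorname{qri}C$ and $A\hat z-b\in\operatorname{qri}D$;

(CQ4) $\quad\overline{\operatorname{cone}}(C_Z-D_Z)$ is a subspace;

(SCQ4) $\quad\operatorname{cone}(C_Z-D_Z)$ is a closed subspace.

For (PI), the additional requirement in (CQ1) is just $\hat z\in\operatorname{qri}C$. We call a condition *valid* in a given position if, for all $f$, $g$ and $S$ for which it holds, every optimal point $z^*$ satisfies

$$\text{(LM)}\qquad 0\in\partial f(z^*)+\partial(\lambda g)(z^*)+T^*N_C(Tz^*-a)+A^*N_D(Az^*-b)$$

for some $\lambda\in S^+$ with $\lambda g(z^*)=0$. In all our counterexamples $g\equiv-1$ and $S=\mathbb R_+$, so that this constraint plays no role.

**Proposition 3.1.** *In every position,* (CQ1) *implies* (CQ4), *and* (SCQ4) *is valid.*

**Proof.** Under (CQ1), Lemma 2.1 shows that $(C_Z-D_Z)^-=N_{C_Z}(\hat z)\cap-N_{D_Z}(\hat z)$ is a subspace. This gives (CQ4).

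The second assertion is proved as in [13, Theorem 5.1]. Slater's theorem gives $\lambda\in S^+$ with $\lambda g(z^*)=0$ such that $z^*$ minimizes the continuous convex function $f+\lambda g$ on $C_Z\cap D_Z$. By [3], (SCQ4) implies $N_{C_Z\cap D_Z}(z^*)=N_{C_Z}(z^*)+N_{D_Z}(z^*)$. Now apply the subdifferential sum rule and Lemma 2.1. □

We next show that local compactness of the polar cone at the optimal point does not make (CQ1) valid.

**Example 3.1.** Let $X=Z=\mathbb R\times\ell_2$ and $f(t,u)=-t$. Impose the constraints $(t,u)\in C$ and $g_2(t,u)\in-\ell_2^+$, where

$$C=\{(t,u):u_n\le4^{-n}\ \forall n\},\qquad g_2(t,u)=(2^{-n}t-u_n-4^{-n})_{n\ge1}.$$

A feasible point satisfies $t\le2^{1-n}$ for all $n$, so $0$ is optimal. Both $C$ and $D_Z=g_2^{-1}(-\ell_2^+)$ generate dense cones. Thus $0\in\operatorname{qri}C$, and $C^+=D_Z^+=\{0\}$ is locally compact. Also, $\lambda\in\ell_2^+$ and $\lambda g_2(0)=0$ force $\lambda=0$, so the representation [13, (4.1b)] holds.

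All hypotheses of [13, Theorem 4.1] are therefore met. Its conclusion would be $0\in\partial f(0)$, which is false. The proof in [13] applies the formula for the polar of an intersection of closed cones to sets that are not cones. The partially finite theorem of [5] is not affected. □

**Theorem 3.1.** *For nonempty closed convex sets $C$ and $D$ in separable Banach spaces, the following are equivalent:*

(a) *$C$ and $D$ are not comparable;*

(b) *in every position,* (CQ4) *implies* (SCQ4);

(c) *in every position,* (CQ4) *is valid;*

(d) *in every position,* (CQ1) *is valid.*

**Proof.** Proposition 3.1 gives (b) ⇒ (c) ⇒ (d).

(a) ⇒ (b). Translate so that $0\in C_Z\cap D_Z$. Let $B$ be the closed unit ball of $Z$ and put $K=(C_Z\cap B)-D_Z$. Then $\operatorname{cone}K=\operatorname{cone}(C_Z-D_Z)$, and the closure $M$ of this cone is a subspace by (CQ4).

Suppose that $K$ has an escaping sequence $(\zeta_n)$. The nonnegative numbers $h_{C_Z\cap B}(\zeta_n)$ and $h_{D_Z}(-\zeta_n)$ add up to $h_K(\zeta_n)$, so both tend to zero. Since $0\in C_Z\cap\operatorname{int}B$, Fenchel duality gives

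$$h_{C_Z\cap B}(\zeta)=\min_{\zeta'}\{h_{C_Z}(\zeta')+\|\zeta-\zeta'\|\}.$$

Hence there are $\zeta_n'$ with $h_{C_Z}(\zeta_n')\to0$ and $\|\zeta_n-\zeta_n'\|\to0$. By (F3) and a small perturbation, we may pass to a subsequence along which $(\zeta_n')$ and $(-\zeta_n)$ are equivalent basic sequences. They are escaping sequences of $C_Z$ and $D_Z$. By Lemma 2.1 this contradicts (a).

Lemma 2.2 now shows that $\overline K$ is a neighbourhood of $0$ in $M$. The set $K$ is ideally convex, since it is the difference of two closed convex sets of which one is bounded. By (F2), $K$ is itself a neighbourhood of $0$ in $M$. So $\operatorname{cone}K=M$.

(d) ⇒ (a). Let $(\varphi_n)$ and $(\psi_n)$ be equivalent basic escaping sequences of $C$ and $D$. By (F1) we may assume that $0\in\operatorname{qri}C$ and $0\in\operatorname{qri}D$. Pass to a subsequence so that both sequences are $w^*$-basic and

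$$h_C(\varphi_n)\le4^{-n},\qquad h_D(\psi_n)\le4^{-n}.$$

Equivalent basic sequences have equivalent coefficient functionals. So by (F3) there is a Banach space $W$ with a bounded basis $(e_n)$ such that

$$Ux=\sum\varphi_n(x)e_n,\qquad Vy=\sum\psi_n(y)e_n$$

define surjections of $X$ and $Y$ onto $W$. Define a surjection $\Phi:X\times Y\times\mathbb R\times\ell_2\to W$ by

$$\Phi(x,y,t,u)=Ux+Vy-\sum2^{-n}(t+u_n)e_n.$$

Let $Z=\ker\Phi$, let $T$ and $A$ be the first two coordinate maps, and let $a=b=0$. These maps are onto because $U$ and $V$ are onto. Condition (CQ1) holds at $0$.

Take $f=-t$. At a feasible point,

$$2^{-n}(t+u_n)=\varphi_n(x)+\psi_n(y)\le2\cdot4^{-n}$$

for all $n$. Since $u_n\to0$, this gives $t\le0$, so $0$ is optimal.

If (LM) held, there would be $\xi\in X^*$ and $\eta\in Y^*$ such that $\xi(x)+\eta(y)-t$ vanishes on $Z$. This functional would equal $\omega\circ\Phi$ for some $\omega\in W^*$. Putting $x=y=0$, we would get

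$$t=\sum2^{-n}(t+u_n)\,\omega(e_n)\qquad\text{for all }t\in\mathbb R,\ u\in\ell_2.$$

The choice $t=0$ shows that every $\omega(e_n)$ is zero. The choice $t=1$ then gives a contradiction. □

## 4. Characterization of admissible ranges I

In this section we show that, in $L_p$, comparability is detected by the spaces $\ell_s$ alone.

**Definition 4.1.** The *spectrum* of $C$ is

$$\sigma(C)=\{s\in(1,\infty):C\text{ has an escaping }\ell_{s'}\text{-sequence}\}.$$

A separable space $Y$ is an *admissible range* for $C$ if (CQ1) is valid in every position of the pair formed by $C$ and $\{0\}\subset Y$.

A sequence $(\psi_n)$ in $Y^*$ is an $\ell_{s'}$-sequence if and only if $y\mapsto(\psi_n(y))$ is a bounded operator from $Y$ onto $\ell_s$. Therefore, for $\{0\}\subset Y$,

$$\sigma(\{0\})=\{s\in(1,\infty):\ell_s\text{ is a quotient of }Y\}.\tag{4.1}$$

**Theorem 4.1.** *Let $C\subset L_p$ and $D\subset Y$ be nonempty closed convex sets, with $Y$ separable. Then* (CQ1) *is valid in every position of $(C,D)$ if and only if*

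$$\sigma(C)\cap\sigma(D)=\emptyset.$$

*In particular, $Y$ is an admissible range for $C$ if and only if it has no quotient $\ell_s$ with $s\in\sigma(C)$. Moreover, $\sigma(C)=\emptyset$ if and only if $C$ has nonempty relative interior and a closed affine hull of finite codimension.*

**Proof.** By Theorem 3.1, we must show that $C$ and $D$ are comparable exactly when their spectra meet. If the spectra meet, the sets are comparable by definition.

Conversely, let $(\varphi_n)$ and $(\psi_n)$ be equivalent basic escaping sequences. We may assume that $0\in C$ and $0\in D$. The sequence $(\varphi_n)$ is weakly null in $L_q$. After passing to a subsequence, it is equivalent to a block sequence of the Haar system, and both $\sum h_C(\varphi_n)$ and $\sum h_D(\psi_n)$ are finite. Then $(\varphi_n)$ is unconditional by (F4), and hence so is $(\psi_n)$. By (F4) and (F5), the isomorphic spaces $[\varphi_n]$ and $[\psi_n]$ contain some $\ell_r$ with $r>1$. Lemma 2.3 gives $r'\in\sigma(C)\cap\sigma(D)$.

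The second assertion follows from (4.1). Taking $D=C$ above shows that $\sigma(C)\neq\emptyset$ whenever $C$ has an escaping sequence. So the last assertion follows from Lemma 2.2(b). □

The counterexample in Theorem 3.1 uses an auxiliary space $Z$. For the ranges $\ell_s$, the failure already occurs in constrained best approximation in $L_p$.

**Theorem 4.2.** *Let $C\subset L_p$ be closed and convex, with dense affine hull, and let $1<s<\infty$. Then* (CQ1) *is valid for* (PI) *for all surjections $A:L_p\to\ell_s$ and all $b$ if and only if $s\notin\sigma(C)$.*

*If $s\in\sigma(C)$, then for every $\hat x\in\operatorname{qri}C$ there are such a surjection $A$ and a point $k\in L_p$ for which $\hat x$ solves*

$$\inf\{\tfrac1p\|x-k\|^p:Ax=A\hat x,\ x\in C\}$$

*and* (LM) *fails.*

**Proof.** The only space $\ell_t$ that is a quotient of $\ell_s$ is $\ell_s$ itself. So Theorem 4.1 gives validity when $s\notin\sigma(C)$.

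Let $s\in\sigma(C)$ and translate so that $\hat x=0$. Since the affine hull is dense, $N_C(0)=\{0\}$. Choose an escaping $\ell_{s'}$-sequence $(\varphi_n)_{n\ge0}$ with $h_C(\varphi_n)\le4^{-n}$. The map $x\mapsto(\varphi_n(x))_{n\ge0}$ is onto $\ell_s$, and hence so is

$$Ax=\big(\varphi_n(x)-2^{-n}\varphi_0(x)\big)_{n\ge1}.$$

If $x\in C$ and $Ax=0$, then $\varphi_0(x)=2^n\varphi_n(x)\le2^{-n}$ for all $n\geq 1$. Thus $\varphi_0(x)\le0$.

Put $k=|\varphi_0|^{q-1}\operatorname{sgn}\varphi_0$. The objective has derivative $-\varphi_0$ at $0$, so $0$ is optimal. Condition (LM) would give $\eta\in\ell_{s'}$ with

$$\varphi_0=\sum_{n\ge1}\eta_n\varphi_n-\Big(\sum_{n\ge1}2^{-n}\eta_n\Big)\varphi_0.$$

Since $(\varphi_n)$ is basic, this forces $\eta=0$ and then $\varphi_0=0$, a contradiction. □

**Example 4.1.** Suppose that $C\subset L_p$ has empty interior and contains an order interval $\{x:|x-x_0|\le w\}$, where $w\in L_p$ and $w>0$ almost everywhere. The positive cone is one such set. We claim that $\sigma(C)=\{p\}$.

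The affine hull of $C$ is dense, so $\sigma(C)\ne\emptyset$ by Theorem 4.1. Every escaping sequence satisfies

$$\int|\varphi_n|w\le h_C(\varphi_n)-\varphi_n(x_0)\to0,$$

and so tends to zero in measure. By [15], a bounded sequence in $L_q$ which is bounded away from zero in norm and tends to zero in measure has an $\ell_q$-subsequence. This proves the claim. (The same fact underlies the theory of strongly embedded subspaces; see [4].)

Thus, for $p\ne2$, the Hilbert space $\ell_2$ is an admissible range for $C$. Likewise, for $1<r<\infty$, (CQ1) is valid in every position of $(L_p^+,L_r^+)$ if and only if $p\ne r$. □

## 5. Characterization of admissible ranges II

We now determine all spectra. Recall that a set of reals is *analytic* if it is empty or a continuous image of $\mathcal N=\mathbb N^{\mathbb N}$. Equivalently, it is the projection of a Borel subset of the product of $\mathbb R$ with a Polish space. Every Borel set is analytic, and every nondegenerate interval has analytic subsets that are not Borel [16]. Put

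$$I_p=\{p,2\}\quad\text{if }p\le2,\qquad I_p=[2,p]\quad\text{if }p>2.$$

The main construction is the following proposition. Its first step is the classical embedding by independent stable variables, cf. [9]. The passage to a limiting Orlicz function is standard for modular sequence spaces, cf. [20].

**Proposition 5.1.** *Let $1<\rho<\tau\le2$, and let $R\subset[\tau,2]$ be nonempty and analytic. There is a closed subspace $E$ of $L_\rho$ with a $1$-unconditional basis such that*

$$R\subset\Lambda(E)\subset R\cup\{\rho\}.$$

**Proof.** Let $\pi:\mathcal N\to R$ be a continuous surjection. Let $(\beta_i)$ be a dense sequence in $\mathcal N$, and put $r_i=\pi(\beta_i)$.

*Step 1: a space with variable exponent.* Let $N$ be the space of real sequences $x$ with

$$m(x)=\sum_i|x(i)|^{r_i}<\infty,$$

normed by $\|x\|_N=\inf\{t>0:m(x/t)\le1\}$. The unit vectors $e_i$ form a $1$-unconditional basis of $N$, and $\|x\|_N=1$ if and only if $m(x)=1$. Since $r_i\ge\rho$,

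$$m(x)\le\|x\|_N^\rho\qquad\text{if }\|x\|_N\le1.\tag{5.1}$$

Let $\theta_i$ be independent symmetric random variables with characteristic functions $\exp(-|t|^{r_i})$. For finitely supported $x$,

$$\mathbb E\Big|\sum x(i)\theta_i\Big|^\rho=c_\rho\int_0^\infty\big(1-e^{-m(tx)}\big)\,t^{-1-\rho}\,dt,$$

where $c_\rho>0$ depends only on $\rho$. If $m(x)=1$, then $m(tx)\le t^\tau$ for $t\le1$, and $m(tx)\ge1$ for $t\ge1$. The integral then lies between $(1-e^{-1})/\rho$ and $1/(\tau-\rho)+1/\rho$. So $e_i\mapsto\theta_i$ embeds $N$ in $L_\rho$.

We shall use the following observation twice. Let $(x_j)$ be a block sequence with $\|x_j\|_N=1$, and suppose that the functions $M_j(t)=m(tx_j)$ converge pointwise on $[0,1]$ to a function $M$. They are $2$-Lipschitz there, so the convergence is uniform. Pass to a subsequence with $\sum_j\sup_{[0,1]}|M_j-M|<\infty$. Since $m(\sum c_jx_j)=\sum M_j(|c_j|)$, we obtain, for $|c_j|\le1$,

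$$\sum c_jx_j\text{ converges in }N\iff\sum M(|c_j|)<\infty.\tag{5.2}$$

*Step 2: the space $E$.* The space $N$ contains $\ell_r$ for every $r$ in the closure of $R$. We strengthen its norm so as to remove the unwanted limit points.

Let $\mathcal T$ be the countable set of finite words in $\mathbb N$, including the empty word. For $u\in\mathcal T$, let $|u|$ be its length, and let $\mathcal N_u$ be the set of $\beta\in\mathcal N$ that begin with $u$. Let $P_u$ be the coordinate projection onto $\{i:\beta_i\in\mathcal N_u\}$. For finitely supported $x$, put

$$w_u(x)=2^{-|u|}\|P_ux\|_N^\rho,\qquad\|x\|_E^\rho=\sum_{u\in\mathcal T}w_u(x).\tag{5.3}$$

Then $\|e_i\|_E^\rho=2$ and $\|x\|_E\ge\|x\|_N$. Let $E$ be the completion. The map

$$Jx=\big(2^{-|u|/\rho}P_ux\big)_{u\in\mathcal T}$$

is an isometry of $E$ into $\ell_\rho(\mathcal T;N)$. Applying the embedding of Step 1 in each coordinate, we embed $E$ in $\ell_\rho(\mathcal T;L_\rho)$, which is isometric to $L_\rho$. The images of the $e_i$ are $1$-unconditional, because the $\theta_i$ are independent and symmetric. It remains to estimate $\Lambda(E)$, for which we use the norm (5.3).

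*Step 3: $R\subset\Lambda(E)$.* Let $r=\pi(\beta)$. Choose $i_1<i_2<\cdots$ such that $\beta_{i_n}$ and $\beta$ agree in their first $n$ entries. Then $r_{i_n}\to r$. By (5.2) with $M(t)=t^r$, a subsequence of $(e_{i_n})$ is an $\ell_r$-sequence in $N$.

Let $v_n\in\ell_\rho(\mathcal T;N)$ have $u$th coordinate $2^{-|u|/\rho}e_{i_n}$ if $\beta\in\mathcal N_u$, and $0$ otherwise. Then

$$\Big\|\sum c_nv_n\Big\|=2^{1/\rho}\Big\|\sum c_ne_{i_n}\Big\|_N,\qquad\|Je_{i_n}-v_n\|^\rho\le2^{1-n}.$$

By a small perturbation, a further subsequence of $(e_{i_n})$ is an $\ell_r$-sequence in $E$.

*Step 4: uniformly small tails.* Let $r\in\Lambda(E)$ with $r\ne\rho$. Then $r>\rho$ by (F4), and some block sequence $(x_j)$ of $(e_i)$ is an $\ell_r$-sequence in $E$. We claim that, for every such sequence and every $\varepsilon>0$, there is a finite set $F\subset\mathcal T$ with

$$\sum_{u\notin F}w_u(x_j)\le\varepsilon\qquad\text{for all }j.\tag{5.4}$$

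Suppose not. Finitely many exceptional $j$ can be removed by enlarging $F$, so every finite $F$ fails for infinitely many $j$. We can then choose $j_1<j_2<\cdots$ and disjoint finite sets $F_l$ with $\sum_{u\in F_l}w_u(x_{j_l})>\varepsilon$. The $x_j$ have disjoint supports, so $w_u(x_{j_1}+\dots+x_{j_n})\ge w_u(x_{j_l})$ for $l\le n$. Hence

$$\|x_{j_1}+\dots+x_{j_n}\|_E^\rho\ge n\varepsilon.$$

The left side is $O(n^{\rho/r})$, a contradiction. This proves (5.4).

Taking $\varepsilon=\frac12\inf_j\|x_j\|_E^\rho$ in (5.4), we get

$$\varepsilon\le\sum_{u\in F}w_u(x_j)\le(\#F)\,\|x_j\|_N^\rho.$$

So $\inf_j\|x_j\|_N>0$. The same conclusion applies to every block sequence of $(x_j)$ that is normalized in $E$, since this is again an $\ell_r$-sequence in $E$. It follows that the two norms are equivalent on $\operatorname{span}\{x_j:j\ge j_0\}$ for some $j_0$. Otherwise we could choose such a block sequence whose $N$-norms tend to zero.

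After dropping finitely many terms and rescaling, we may therefore assume that $\|x_j\|_N=1$ and that $(x_j)$ is an $\ell_r$-sequence in both $E$ and $N$.

*Step 5: $r\in R$.* Define probability measures on $\mathcal N$ by

$$\nu_j=\sum_i|x_j(i)|^{r_i}\,\delta_{\beta_i}.$$

By (5.1), $\nu_j(\mathcal N_u)=m(P_ux_j)\le2^{|u|}w_u(x_j)$. Fix $\gamma>0$. For each $k\ge1$, apply (5.4) with $\varepsilon=\gamma4^{-k}$. This gives a finite set $G_k$ of words of length $k$ such that

$$\nu_j\Big(\bigcup_{u\in G_k}\mathcal N_u\Big)\ge1-\gamma2^{-k}\qquad\text{for all }j.$$

The set $\bigcap_k\bigcup_{u\in G_k}\mathcal N_u$ is compact, and it has $\nu_j$-measure at least $1-\gamma$ for every $j$. By Prokhorov's theorem, a subsequence of $(\nu_j)$ converges weakly to a probability measure $\nu$ on $\mathcal N$. Since $\pi$ is continuous, along this subsequence

$$m(tx_j)=\int t^{\pi(\beta)}\,d\nu_j(\beta)\to M(t):=\int t^{\pi(\beta)}\,d\nu(\beta),\qquad0\le t\le1.$$

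By (5.2), for numbers $c_j\in[0,1]$,

$$\sum M(c_j)<\infty\iff\sum c_j^r<\infty.\tag{5.5}$$

Suppose that $r\notin R$, so that $\pi$ never takes the value $r$. If $\nu\{\pi<r\}>0$, then $M(t)/t^r\to\infty$ as $t\downarrow0$. Otherwise $\pi>r$ almost everywhere, and $M(t)/t^r\to0$ by dominated convergence. In either case, choose $t_k\in(0,1)$ at which the asymptotically smaller of $M(t)$ and $t^r$ is at most $2^{-k}$ times the larger. Form $(c_j)$ by repeating each $t_k$ until its contribution to the larger series lies in $[1,2]$. Then exactly one of the series in (5.5) converges, a contradiction. Thus $r\in R$. □

**Corollary 5.1.** *Let $1<q\le2$, and let $R\subset[q,2]$ be an analytic set with a least element. Then $R=\Lambda(E)$ for some closed subspace $E$ of $L_q$ with an unconditional basis.*

**Proof.** Let $\rho=\min R$ and $E_0=\ell_\rho$. For each $k\ge1$ such that $R\cap[\rho+1/k,2]$ is nonempty, let $E_k\subset L_\rho$ be given by Proposition 5.1 for this set. Let $E$ be the $\ell_\rho$-sum of $E_0$ and these spaces. It has a $1$-unconditional basis. It embeds in $L_\rho$, and hence in $L_q$ by (F4). Clearly $R\subset\Lambda(E)$.

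Suppose that $H\subset E$ is isomorphic to $\ell_r$ with $r\notin R$. Every infinite dimensional closed subspace of $H$ contains $\ell_r$, and no $E_k$ does. So the projections of $H$ into the $E_k$ are strictly singular, and so are their finite sums. We can therefore choose unit vectors in $H$ that are arbitrarily small perturbations of vectors supported on successive finite groups of summands. They form an $\ell_\rho$-sequence. This is impossible, since $r\ne\rho$. □

**Theorem 5.1.** *For $1<p<\infty$ and $\Sigma\subset(1,\infty)$, the following are equivalent:*

(a) *$\Sigma=\sigma(C)$ for some nonempty closed convex set $C\subset L_p$;*

(b) *$\Sigma=\sigma(C)$ for some closed convex cone $C$ with $C-C=L_p$;*

(c) *$\Sigma$ is an analytic subset of $I_p$ which is empty or has a largest element.*

**Proof.** Clearly (b) implies (a).

(a) ⇒ (c). We have $\Sigma\subset I_p$ by (F4). For $p\le2$ there is nothing more to prove, so let $p>2$. We may assume that $0\in C$.

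Consider the pairs $(s,(\varphi_n))\in(1,\infty)\times L_q^{\mathbb N}$ such that $(\varphi_n)$ is an $\ell_{s'}$-sequence and $h_C(\varphi_n)\to0$. They form a Borel set, because equivalence with a fixed constant is a closed condition and $h_C$ is lower semicontinuous. An $\ell_{s'}$-sequence is automatically weakly null and bounded away from zero. So the projection of this Borel set is $\Sigma$, which is therefore analytic.

Now let $\Sigma\neq\emptyset$, and choose $s_k\in\Sigma$ with $s_k\to\sup\Sigma$. For each $k$, take a normalized escaping $\ell_{s_k'}$-sequence $(\varphi^k_n)_n$. Let $j\mapsto k(j)$ take every value infinitely often. Each of our sequences is weakly null. So we can choose $n(1)<n(2)<\cdots$ inductively so that $\chi_j=\varphi^{k(j)}_{n(j)}$ satisfies $h_C(\chi_j)\le2^{-j}$ and $(\chi_j)$ is a small perturbation of a block sequence of the Haar system.

Then $(\chi_j)$ satisfies the hypotheses of Lemma 2.3, and $\Lambda([\chi_j])$ contains every $s_k'$. By (F5) this set has a least element $\rho$, and $\rho\ge q>1$. Lemma 2.3 gives $\rho'\in\Sigma$. Since $\rho'\ge s_k$ for all $k$, we have $\rho'=\max\Sigma$.

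(c) ⇒ (b). If $\Sigma=\emptyset$, take $C=L_p$. Otherwise there is a closed subspace $E\subset L_q$ with a normalized unconditional basis $(\varphi_i)$ such that

$$\Lambda(E)=\{s':s\in\Sigma\}.$$

For $p>2$ this is Corollary 5.1. For $p\le2$, take a copy of $\ell_q$, a copy of $\ell_2$, or $L_q$ itself. Put

$$C=\{x\in L_p:\varphi_i(x)\le0\ \forall i\}.$$

The sequence $(\varphi_i)$ is weakly null by reflexivity, and $h_C(\varphi_i)=0$. So $\Sigma\subset\sigma(C)$ by Lemma 2.3. Conversely, $C$ contains $E^\perp$, so a functional that is bounded above on $C$ lies in $E$. Hence every escaping sequence lies eventually in $E$, and $\sigma(C)\subset\Sigma$.

Finally, let $x\in L_p$. By unconditionality, $\varphi_i\mapsto\min\{\varphi_i(x),0\}$ defines a bounded functional on $E$. Extend it to $y\in L_p=L_q^*$. Then $y\in C$ and $y-x\in C$, so $x\in C-C$. □

**Corollary 5.2.** *Let $2<p<\infty$ and $\Gamma\subset[2,p]$. The following are equivalent:*

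(a) *there is a closed convex cone $C$ with $C-C=L_p$ such that, for $s\in[2,p]$,* (CQ1) *is valid for* (PI) *for all surjections $A:L_p\to\ell_s$ and all $b$ exactly when $s\in\Gamma$;*

(b) *$[2,p]\setminus\Gamma$ is analytic, and is empty or has a largest element.*

**Proof.** Combine Theorems 4.2 and 5.1. □

By (F4), surjections of $L_p$ onto $\ell_s$ exist for every $s\in[2,p]$, so validity here is never vacuous. For $p=4$ we may take $\Gamma$ to be the set of irrational numbers in $[2,4]$. For every $p>2$ we may also take a set $\Gamma$ that is not Borel.

## 6. Conclusion

For a closed convex set $C\subset L_p$, $1<p<\infty$, and a surjective constraint operator, the assumption of a finite dimensional range can be replaced by the assumption that the range has no quotient $\ell_s$ with $s\in\sigma(C)$. If $C$ has dense affine hull, Theorem 4.2 shows that no larger class of ranges that is closed under quotients will do for (PI).

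Table 1 lists the main cases. In the last row, every weakly null sequence that is bounded away from zero is escaping, so (F4) and (F5) give the entries.

**Table 1.** Spectra and admissible ranges for closed convex sets in $L_p$

| The set $C$ | $\sigma(C)$ | Admissible ranges among quotients of $L_p$ |
|---|---|---|
| Nonempty interior | $\emptyset$ | All |
| Positive cone, or any set in Example 4.1 | $\{p\}$ | Those with no quotient $\ell_p$ |
| The cone of Theorem 5.1 | Any analytic $\Sigma\subset I_p$ with a largest element | Those with no quotient $\ell_s$, $s\in\Sigma$ |
| Compact | $I_p$ | The finite dimensional ones |

Two questions remain. First, if a quotient $Y$ of $L_p$ is not admissible for a set with dense affine hull, our counterexamples either replace $Y$ by a quotient or use an auxiliary domain $Z$. We have not shown that there is always one of the form (PI) with range $Y$ itself. Second, Theorem 3.1 applies to $L_1$, but the reduction to exponents in Section 4 does not, and we have no corresponding classification there.
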